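# Almost Linear Sample Overhead for Testing against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious adversary corrupts a distribution before it is sampled, whereas an adaptive adversary corrupts the sample after seeing it. The best general reduction between the two turns an algorithm with $n$ samples into one with order $n^4$ samples. We show that for hypothesis testing the correct exponent is one, once the oblivious adversary has any fixed extra budget in total variation. On a finite domain $X$, $(n\log^4|X|)^{1+o(1)}$ samples then suffice against the adaptive adversary, with exponentially small error probability. The result covers arbitrary composite hypotheses and corruption costs, and extends to estimation in any metric. It cannot be obtained by running the original test on a random subsample, and it is false for general search problems: both can require order $n^2$ samples.

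## 1 Introduction

Let $X$ be a finite sample space. Let $\rho:X\times X\to[0,\infty]$, with $\rho(x,x)=0$, give the cost of changing one point into another. Following Blanc and Valiant (2025), an *adaptive* adversary sees $S\sim D^{\otimes m}$ and replaces it by any member of
$$\mathcal A(S):=\Big\{Z\in X^m:\ \sum_i\rho(S_i,Z_i)\le m\Big\}.$$
An *oblivious* adversary replaces $D$ by any $D'$ that can be coupled with $D$ at expected cost at most one. The data are then i.i.d. from $D'$. Let $\mathcal O_\gamma(D)$ be the set of distributions within total variation distance $\gamma$ of some such $D'$. We call $\gamma$ the *gap*.

Given families $\mathcal P_0,\mathcal P_1$ of distributions on $X$, we want a test $\phi:X^m\to\{0,1\}$ with small adaptive error
$$\operatorname{err}_m(\phi):=\max_{b\in\{0,1\}}\ \sup_{D\in\mathcal P_b}\ \mathbb P_{S\sim D^{\otimes m}}\big(\exists Z\in\mathcal A(S):\phi(Z)\ne b\big).\tag{1}$$

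**Adaptivity and Contamination:** The main example is $\rho(x,y)=1/\eta$ for $x\ne y$, known as strong contamination or nasty noise. Here the adaptive adversary overwrites an $\eta$ fraction of the sample, and $\mathcal O_\gamma(D)$ is the total variation ball of radius $\eta+\gamma$. Even with its smaller budget, the adaptive adversary can create patterns that no oblivious adversary can. For instance, it can remove every repeated value from a sample that is much larger than the birthday threshold.

**Goal:** Suppose $n$ samples suffice against the oblivious adversary. We ask how many are needed against the adaptive one, and in particular whether adaptivity must cost a higher power of $n$ when $\log|X|$ is small.

**Related Work:** Blanc, Lange, Malik and Tan (2022) posed the problem of relating the two adversaries. They proved equivalence for additive contamination and for statistical query algorithms.

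Blanc and Valiant (2025) proved it for every cost function. They run the original algorithm on a random subsample of $m=O(n^4\log^2|X|)$ points, where $|X|$ may be replaced by the degree of $\rho$. Their reduction is efficient, needs no gap and applies to all statistical tasks. They also show that this reduction requires $m=\tilde\Omega(n\log|X|)$ under strong contamination.

Canonne, Hopkins, Li, Liu and Narayanan (2023) obtained an $n$ versus $\tilde\Omega(n^{4/3})$ separation for Gaussian mean testing, with a high-dimensional domain and a vanishing contamination rate. Blanc and Valiant point out that this leaves unclear whether the polynomial increase is inherent or is caused by the domain size. They prove a nearly quadratic separation for adversaries that can only delete points. That example does not settle the question when points can also be inserted. Lechner, Bie and Kamath (2025) separate the two models on an infinite domain. Vallinayagam, Pensia and Jog (2026) show that for two *simple* hypotheses the sample complexities are comparable after a small change in the contamination rate.

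**Our Contributions:** Theorem 1 shows that, for every fixed gap, adaptivity has no inherent polynomial cost in $n$ for testing. For strong contamination on a domain of polynomial size, $n$ samples at oblivious rate $\eta+\gamma$ imply $n^{1+o(1)}$ samples at adaptive rate $\eta$. Corollary 1 extends this to estimation. Proposition 6 shows that the exponent is optimal, and that neither plain subsampling nor general search problems attain it.

Our main tool is an exchange principle (Proposition 4). If a random data set has sufficiently concentrated subsample statistics, then a small component that *depends* on the rest of the data can be exchanged for small *independent* noise.

The theorem has three limitations. It needs a positive gap, although $\gamma=n^{-o(1)}$ suffices. The resulting test is not computationally efficient. We also do not claim that the factor $\log^4|X|$ is optimal; our bound improves on $n^4\log^2|X|$ when $\log|X|\le n^{3/2-\Omega(1)}$.

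Section 2 gives the test and the steps of its analysis, and Section 3 gives consequences and examples. All proofs are in the supplement.

## 2 Algorithm and Analysis

Throughout, $n\ge3$, $|X|\ge3$ and $0<\gamma\le1/2$. Logarithms are natural, and all implicit constants are absolute.

**Assumption 1.** There is a possibly randomized test that, given $n$ i.i.d. samples from $Q$, outputs $b$ with probability at least $2/3$ whenever $Q\in\mathcal O_\gamma(D)$ for some $D\in\mathcal P_b$.

Call $Z$ a *relaxed corruption* of $S$ if $\sum_i\rho(S_i,Z_i)\le m$ after at most $\gamma m/4$ *exempt* indices are left out of the sum. Let $\mathcal K_b$ be the convex hull of the laws of all relaxed corruptions of $S\sim D^{\otimes m}$, over $D\in\mathcal P_b$.

> **Algorithm 1: Minimax Test**
>
> **Given:** $\mathcal P_0,\mathcal P_1,\rho,\gamma$ and an observation $Z\in X^m$.
> 1. Choose $\varphi:X^m\to[0,1]$ maximizing $\inf_{P_0\in\mathcal K_0,\,P_1\in\mathcal K_1}(\mathbb E_{P_1}\varphi-\mathbb E_{P_0}\varphi)$.
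> 2. Output $\phi(Z)=\mathbf 1\{\varphi(Z)>1/2\}$.

**Theorem 1.** *Suppose Assumption 1 holds, and define*
$$u:=\log\frac{n\log|X|}{\gamma},\qquad \Lambda:=\exp\sqrt{u\log(u/\gamma)}.$$
*There is an absolute constant $C$ such that, for every $m\ge n\Lambda^C\log^4|X|$, Algorithm 1 satisfies $\operatorname{err}_m(\phi)\le2e^{-\gamma^2m/32}$.*

The substance of the theorem is that $\mathcal K_0$ and $\mathcal K_1$ are far apart. Assuming they are not, we construct oblivious adversaries that contradict Assumption 1. The next four subsections give the steps.

We write $\mathcal L(\cdot)$ for a law, $|\mu|$ for the mass of a measure, and $\operatorname{Poi}(\mu)$ for the multiset with independent Poisson counts of means $\mu(x)$. For random $\mu$, this multiset is drawn conditionally on $\mu$. A distribution is *$b$-valid* if it belongs to $\mathcal O_{\gamma/2}(D)$ for some $D\in\mathcal P_b$. Adding an empty symbol $\bot$, set
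$$X_\bot:=X\cup\{\bot\},\qquad Q^{[\alpha]}:=\alpha Q+(1-\alpha)\delta_\bot,\qquad U(Y):=\frac1M\sum_{i:Y_i\ne\bot}\delta_{Y_i}\quad(Y\in X_\bot^M).$$
Finally, fix $\varepsilon:=\gamma/1000$.

### 2.1 A Common Subsample

We first obtain one sequence that is close to i.i.d., in relative entropy per point, under both hypotheses.

**Proposition 2.** *Let $M\ge2$, $0<\beta\le1/2$ and $m\ge10^8M\log^2|X|/(\beta\gamma)^2$. Suppose $\mathrm{TV}(P_0,P_1)<3/4$ for some $P_0\in\mathcal K_0$ and $P_1\in\mathcal K_1$. Then there are a random $Y\in X^M$ and finite-valued variables $\Gamma_0,\Gamma_1$, with $\Gamma_b$ determining a distribution $Q_b$, such that for $b=0,1$,*
$$\mathbb P(Q_b\text{ is }b\text{-valid})\ge0.99,\qquad \mathbb E\,\mathrm{KL}\big(\mathcal L(Y\mid\Gamma_b)\,\|\,Q_b^{\otimes M}\big)\le\beta^2M/2.\tag{2}$$

This step uses correlation rounding (Raghavendra and Tan 2012), as Blanc and Valiant do. They make the total divergence smaller than one, which has a polynomial cost. We allow it to be almost linear in $M$.

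### 2.2 Concentration with the Correct Marginals

Let $J\subseteq[M]$ contain each index independently with probability $\theta$. Call a law $\pi$ on sequences of length $M$ *$(\theta,p)$-contractive* if its marginals $\pi_J$ satisfy the strong data processing inequality
$$\mathbb E_J\,\mathrm{KL}(\sigma_J\|\pi_J)\le p\,\mathrm{KL}(\sigma\|\pi)\quad\text{for every law }\sigma.\tag{3}$$
For small $p$, this implies that every bounded statistic, once averaged over subsamples, is concentrated.

**Proposition 3.** *Suppose (2) holds and $0<p\le1$. Set*
$$R:=\lceil\log_2M\rceil,\qquad\theta:=\frac{p\beta^2}{10^4R\log(M|X|)}.$$
*On an extension of the probability space there are a finite-valued variable $H$ and sequences $Y^0,Y^1\in X_\bot^M$ such that:*

*(i) given any value of $H$, the law of $\omega:=(Y_i^0,Y_i^1)_{i\le M}$ is $(\theta,p)$-contractive;*

*(ii) $\mathbb E\,\mathrm{KL}\big(\mathcal L(Y^b\mid\Gamma_b,H)\,\|\,(Q_b^{[\alpha]})^{\otimes M}\big)\le\beta^2$ for $b=0,1$, where $\alpha=(1-\beta)^R$;*

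*(iii) the expected fraction of indices with $Y_i^0\ne Y_i^1$ is at most $6R\beta$.*

Conditioning can enforce (i), but it damages the marginals. A few edits restore the marginals, but they damage (i). We alternate the two operations and show that the damage halves in each round.

### 2.3 Exchanging a Dependent Component for Independent Noise

Write $U(Y^b)=\xi+\zeta_b$, where $\xi$ is the contribution of the indices at which $Y^0$ and $Y^1$ agree. For an integer $k\ge2$ and a real $N\ge1$, define
$$W:=\Big(\frac{8k^3}{\varepsilon}\Big)^k,\quad V:=3k^3W,\quad K:=\max\big\{4,(10^5NV)^{1/(k-1)}\big\},\quad p:=\frac1{64k^3\log(4NV|X|)}.\tag{4}$$

**Proposition 4.** *Suppose the law of $\omega$ is $(\theta,p)$-contractive and $\theta M\ge2^{k+3}KNV$. For each $b$ there are random measures $\nu_b,\nu_b'$, independent of $\omega$ and each of expected mass at most $\varepsilon+V\,\mathbb E|\zeta_b|$, such that*
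$$\mathrm{TV}\Big(\operatorname{Poi}\big(N(\xi+\zeta_b+\nu_b)\big),\ \operatorname{Poi}\big(N(\xi+\nu_b')\big)\Big)\le0.01.$$

The noise is a weighted sum of independent copies of $\xi$ and $\zeta_b$. We lower the weight of the original $\zeta_b$ to zero while adjusting the other weights to keep all moments up to order $k$ fixed. Under (3), the acceptance probability of any test has nearly the same gradient as a polynomial of degree $k$ (Lemma 9). It is therefore nearly constant along this path.

Moment matching is a standard tool for symmetric properties (Valiant 2011). Here (3) takes the place of symmetry and of independence between coordinates.

### 2.4 Returning to I.I.D. Samples

A sample from $U(Y^b)$ has more repetitions than a sample from $Q_b$. Random reweighting hides this difference. We choose the weights by the Chebyshev moment matching method of Wu and Yang (2019).

**Proposition 5.** *Under Assumption 1 there are $N=O(n\log^2n/\gamma)$ and $g:\mathbb N^X\to[0,1]$ with the following property. If $Q$ is $b$-valid, $1-\varepsilon\le\alpha\le1$, $M\ge N/\varepsilon$ and $Y\sim(Q^{[\alpha]})^{\otimes M}$, then every fixed measure $\nu$ satisfies*
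$$\big|\mathbb E\,g\big(\operatorname{Poi}(N(U(Y)+\nu))\big)-b\big|\le0.04+2|\nu|/\gamma.$$

By Proposition 4, samples from $U(Y^0)+\nu_0+\nu_1'$ and from $U(Y^1)+\nu_1+\nu_0'$ are indistinguishable. By Proposition 5, $g$ distinguishes them. This contradiction yields Theorem 1.

## 3 Consequences and Examples

**Estimation.** The exponentially small error in Theorem 1 permits a tournament between many candidates. Let $\vartheta$ map a family $\mathcal P$ of distributions on $X$ into an arbitrary metric space.

**Corollary 1.** *Suppose an estimator with $n$ i.i.d. samples from $Q$ is within $r$ of $\vartheta(D)$ with probability at least $2/3$, whenever $D\in\mathcal P$ and $Q\in\mathcal O_\gamma(D)$. For $m\ge n\Lambda^C\log^4|X|$, with $C$ an absolute constant, there is an estimator with the following guarantee. For every $D\in\mathcal P$, with probability at least $1-e^{-\gamma^2m/64}$ over $S\sim D^{\otimes m}$, it is within $6r$ of $\vartheta(D)$ on every $Z\in\mathcal A(S)$.*

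**Limits of the Reduction.** Three elementary examples delimit Theorem 1. All use the removal of collisions, as does the deletion lower bound of Blanc and Valiant.

**Proposition 6.** *Consider strong contamination with $\eta=\gamma=1/8$. For arbitrarily large $n$, each of the following exists on a domain of size polynomial in $n$:*

*(i) a testing problem that satisfies Assumption 1 and needs $\Omega(n)$ samples against the adaptive adversary;*

*(ii) a test as in Assumption 1 that, when run on $n$ of the $m$ corrupted points drawn without replacement, fails unless $m=\Omega(n^2)$;*

*(iii) a search problem that is solvable with $n$ samples against $\mathcal O_\gamma$, but for which every algorithm needs $\Omega(n^2)$ samples against the adaptive adversary.*

**In Summary.** For any fixed gap and $\log|X|=n^{o(1)}$, every testing problem that is solvable with $n$ samples under oblivious corruption is solvable with $n^{1+o(1)}$ samples under adaptive corruption. The same holds for estimation, up to a constant factor in the error, and the exponent is optimal.

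---

# Supplement

## A Proofs of Results

Sections A.1–A.4 prove Propositions 2–5. Section A.5 proves Theorem 1, and Section A.6 proves the results of Section 3.

We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm I$ for mutual information. Besides the chain rule, convexity of relative entropy and Pinsker's inequality, we use these standard facts.

- **(F1)** For distributions $P,Q$, $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\mathrm{KL}(P\|Q)$.
- **(F2)** If $\pi$ is a product law, then $\sum_i\mathrm{KL}(\sigma_i\|\pi_i)\le\mathrm{KL}(\sigma\|\pi)$, and $\pi$ is $(\theta,\theta)$-contractive (Shearer's inequality).
- **(F3)** $\mathrm{TV}(\mathrm{Bin}(M,q),\operatorname{Poi}(Mq))\le q$ (Barbour and Hall 1984). The total variation distance between two Poisson processes is at most the $\ell_1$ distance between their intensities.
- **(F4)** If $\mathcal G\subseteq X^m$ has probability at least $1/2$ under a product law, then the points at Hamming distance at least $r$ from $\mathcal G$ have probability at most $2e^{-r^2/(2m)}$.

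### A.1 The Common Subsample

**Proof of Proposition 2:** Couple $P_0$ and $P_1$ so that they agree with probability at least $1/4$. Attach to side $b$ the distribution $D_b$, the clean sample $S^b$ and the exempt set that generated it. Condition on agreement, and then apply one uniformly random permutation to all indices.

This gives a sequence $Z$ that is a relaxed corruption of both $S^0$ and $S^1$. Given $D_b$, the coordinates of $(S^b,Z)$, together with their exemption indicators, are exchangeable. Conditioning multiplies probabilities by at most four, and the permutation preserves $D_b^{\otimes m}$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(S^b\mid D_b)\,\|\,D_b^{\otimes m}\big)\le\log4.\tag{5}$$

The numbers $h_t^b:=\mathrm{Ent}(Z_{t+1}\mid D_b,Z_{\le t})$ lie in $[0,\log|X|]$ and are nonincreasing in $t$. Put $j_0=\lceil4\log|X|/\beta^2\rceil$, so that $m\ge10^7j_0M\log|X|/\gamma^2$. By telescoping, some $t\in\{0,M,\ldots,(j_0-1)M\}$ satisfies $\sum_b(h_t^b-h_{t+M}^b)\le\beta^2/2$. Define
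$$Y:=(Z_{t+1},\ldots,Z_{t+M}),\qquad\Gamma_b:=(D_b,Z_{\le t}),\qquad Q_b:=\mathcal L(Z_{t+1}\mid\Gamma_b).$$
The expected divergence in (2) equals $\sum_{i=0}^{M-1}(h_t^b-h_{t+i}^b)$, which is at most $\beta^2M/2$.

To check validity, fix $b$ and drop it from the notation. Let $\tilde D=\mathcal L(S_{t+1}\mid\Gamma)$. Conditioning on $Z_{\le t}$ increases (5) by at most $t\log|X|$. By (F2) and exchangeability,
$$\mathbb E\,\mathrm{KL}(\tilde D\|D)\le\frac{\log4+t\log|X|}{m-t}\le\frac{4\gamma^2}{10^7}.$$
The inequalities of Pinsker and Markov give $\mathrm{TV}(\tilde D,D)\le\gamma/8$ with probability at least $0.99$.

On this event, consider the measure
$$\kappa(x,y):=\frac{m-t}{m}\min\Big\{1,\frac{D(x)}{\tilde D(x)}\Big\}\ \mathbb P\big(S_{t+1}=x,\ Z_{t+1}=y,\ t+1\text{ is not exempt}\mid\Gamma\big),$$
set to zero where $\tilde D(x)=0$. Its marginals are dominated by $D$ and $Q$. Exchangeability of the last $m-t$ coordinates gives $\sum_{x,y}\kappa(x,y)\rho(x,y)\le1$ and
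$$|\kappa|\ge1-t/m-\gamma/4-\mathrm{TV}(\tilde D,D)\ge1-\gamma/2.$$
Put the remaining mass of $D$ on the diagonal. This completes $\kappa$ to a coupling of $D$ with some $D'$, at cost at most one. Both $D'$ and $Q$ dominate the second marginal of $\kappa$, so $\mathrm{TV}(D',Q)\le\gamma/2$. ∎

### A.2 Alternating Conditioning and Repair

The first lemma uses the concave envelope description of strong data processing (Anantharam et al. 2013). Related decompositions into concentrated components appear in Austin (2018).

**Lemma 7.** *Let $\omega$ be a random sequence over a finite alphabet, and let $p>0$. One can generate from $\omega$ a finite-valued $H$ such that every conditional law $\mathcal L(\omega\mid H)$ is $(\theta,p)$-contractive and*
$$p\,\mathrm I(H;\omega)\le\mathbb E_J\,\mathrm I(H;\omega_J).$$

*Proof.* Let $\Phi(\sigma)=p\,\mathrm{Ent}(\sigma)-\mathbb E_J\mathrm{Ent}(\sigma_J)$. Among finite decompositions $\mathcal L(\omega)=\sum_hw_h\pi_h$, maximize $\sum_hw_h\Phi(\pi_h)$. A maximizer exists because the convex hull of the graph of $\Phi$ is compact. Let $H$ be the component index. Comparison with the trivial decomposition gives the stated inequality.

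Let $\pi$ be a component of positive weight and let $\sigma\ll\pi$. For small $\tau>0$, write $\pi=\tau\sigma+(1-\tau)\sigma'$ with $\sigma'$ a law. Then $\mathrm{KL}(\sigma'\|\pi)=O(\tau^2)$. Splitting $\pi$ in this way cannot increase the objective, so
$$\tau\,\mathbb E_J\mathrm{KL}(\sigma_J\|\pi_J)\le p\tau\,\mathrm{KL}(\sigma\|\pi)+O(\tau^2).$$
Dividing by $\tau$ and letting $\tau\to0$ proves (3). ∎

Let $\Pi$ be the following channel on $X_\bot$. It keeps a symbol of $X$ with probability $1-\beta$, and never keeps $\bot$. A symbol that is not kept is replaced by a uniform element of $X$ with probability $1/M$, and by $\bot$ otherwise.

The next lemma is a variant of the sequential coupling of Marton (1986), in which the edits are hidden among the random erasures of $\Pi$.

**Lemma 8.** *Suppose $Y\in X_\bot^M$ satisfies $\mathrm{KL}(\mathcal L(Y)\|(Q^{[\alpha]})^{\otimes M})=d$. One can generate from $Y$ a sequence $\tilde Y$ with law exactly $(Q^{[(1-\beta)\alpha]})^{\otimes M}$ such that*
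$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde Y\mid Y)\,\|\,\Pi^{\otimes M}(\cdot\mid Y)\big)\le16d\log(M|X|)/\beta+2.$$
*The expected fraction of changed coordinates is at most $\beta+\sqrt{2d/M}$.*

*Proof.* Generate the coordinates independently given $Y$. At coordinate $i$, write for $x\in X$
$$a_x=\mathbb P(Y_i=x\mid Y_{<i}),\quad q_x=\alpha Q(x),\quad\kappa_x=\min\{a_x,(1-\beta)q_x\},\quad r_x=(1-\beta)q_x-\kappa_x.$$
If $Y_i=x\in X$, keep it with probability $\kappa_x/a_x$. If nothing is kept, output $x$ with probability $r_x/(1-\sum_y\kappa_y)$, and $\bot$ with the remaining probability. Given $(Y_{<i},\tilde Y_{<i})$, the output equals $x$ with probability $\kappa_x+r_x=(1-\beta)q_x$. Thus $\tilde Y$ has the required law.

Let $d_i=\mathrm{KL}(\mathcal L(Y_i\mid Y_{<i})\|Q^{[\alpha]})$, so that $\sum_i\mathbb Ed_i=d$. Given $Y_{<i}$, we bound the divergence from $\Pi$ by that of the decision to keep, plus that of the replacement.

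Both cases of the minimum give $|\kappa_x-(1-\beta)a_x|\le\min\{a_x,|a_x-q_x|\}$. Treating $q_x\le4a_x$ and $q_x>4a_x$ separately gives
$$\min\{a_x,|a_x-q_x|\}^2\le9a_x(\sqrt{a_x}-\sqrt{q_x})^2.$$
By $\mathrm{KL}\le\chi^2$ and (F1), the decision therefore contributes at most
$$\sum_{x:a_x>0}\frac{(\kappa_x-(1-\beta)a_x)^2}{a_x\beta(1-\beta)}\le\frac{18d_i}{\beta}.$$

If $r_x>0$, then $q_x-a_x\ge\beta q_x$, and so
$$(\sqrt{q_x}-\sqrt{a_x})^2\ge\frac{(q_x-a_x)^2}{4q_x}\ge\frac{\beta r_x}4.$$
Hence $\sum_xr_x\le4d_i/\beta$. Bounding relative entropy by cross entropy, the replacement contributes at most $(4d_i/\beta)\log(M|X|)+2/M$. Summing over $i$ and using $\log(M|X|)\ge3/2$ proves the divergence bound.

Finally, given $Y_{<i}$, coordinate $i$ changes with probability at most
$$\sum_x(a_x-\kappa_x+r_x)=\sum_x|a_x-(1-\beta)q_x|\le\beta+\sqrt{2d_i}.$$
Jensen's inequality gives the last claim. ∎

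**Proof of Proposition 3:** Put $p_r=\frac p2(1+r/R)$ and $d_r=2^{-r}\beta^2M$. For $r=0,\ldots,R$, we construct $(H,\omega)$ such that:

- (i) holds with $p_r$ in place of $p$;
- (ii) holds with $\alpha=(1-\beta)^r$ and upper bound $d_r$;
- (iii) holds with upper bound $6r\beta$.

The case $r=R$ gives the proposition.

For $r=0$, take $Y^0=Y^1=Y$ and apply Lemma 7 with $p_0$. Then
$$\mathrm I(H;Y\mid\Gamma_b)\le\mathrm I(H;Y)\le2\theta M\log|X|/p\le\beta^2M/2.$$
Adding this to (2) gives the bound $d_0$.

Now suppose $(H,\omega)$ has been constructed for some $r<R$. For each $b$, apply Lemma 8 to $Y^b$ conditionally on $(\Gamma_b,H)$, with independent randomness for the two sides. Call the resulting sequence of pairs $\tilde\omega$. Each side changes an expected fraction of at most $3\beta$ of its coordinates, which maintains (iii).

Let $\bar\Pi$ be the channel that applies $\Pi$ independently to all $2M$ symbols. Add the two bounds from Lemma 8 and average out $(\Gamma_0,\Gamma_1)$ by convexity. This gives
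$$\Delta:=\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde\omega\mid\omega,H)\,\|\,\bar\Pi(\cdot\mid\omega)\big)\le32d_r\log(M|X|)/\beta+4.$$

Conditionally on $H$, apply Lemma 7 to $\tilde\omega$ with $p_{r+1}$, obtaining $H'$. Let $\iota=\mathrm I(H';\tilde\omega\mid H)$. Then
$$p_{r+1}\,\iota\le\mathbb E_J\mathrm I(H';\tilde\omega_J\mid H)\le\mathbb E_J\mathrm I(H';\omega_J\mid H)+\mathbb E_J\mathrm I(H';\tilde\omega_J\mid\omega_J,H).\tag{6}$$
By contractivity, the first term on the right is at most $p_r\,\mathrm I(H';\omega\mid H)$.

For the second term, recall that conditional mutual information is at most the expected divergence from any reference channel. Convexity and (F2) then give
$$\begin{aligned}\mathbb E_J\mathrm I(H';\tilde\omega_J\mid\omega_J,H)&\le\mathbb E_J\,\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde\omega_J\mid\omega,H,H')\,\|\,\bar\Pi_J(\cdot\mid\omega_J)\big)\\&\le\theta\,\mathbb E\,\mathrm{KL}\big(\mathcal L(\tilde\omega\mid\omega,H,H')\,\|\,\bar\Pi(\cdot\mid\omega)\big)\\&=\theta\Delta+\theta\,\mathrm I(H';\tilde\omega\mid\omega,H).\end{aligned}$$

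Since $H'$ is generated from $(H,\tilde\omega)$, we have $\mathrm I(H';\omega\mid H)+\mathrm I(H';\tilde\omega\mid\omega,H)=\iota$. As $\theta\le p_r$, inequality (6) yields $p_{r+1}\iota\le p_r\iota+\theta\Delta$. Using $d_r\ge\beta^2$, we obtain
$$\iota\le\frac{2R\theta}p\Delta\le\frac{64\beta d_r+8\beta^2}{10^4}\le\frac{d_r}2.$$

Given $(\Gamma_b,H)$, the repaired sequence $\tilde Y^b$ has exactly the desired product law. After further conditioning on $H'$, its expected divergence from that law is $\mathrm I(H';\tilde Y^b\mid\Gamma_b,H)\le\iota\le d_{r+1}$. Thus $((H,H'),\tilde\omega)$ completes the induction. ∎

### A.3 Polynomial Approximation and the Exchange Principle

Fix $s>0$. Let $\mathcal F_s$ be the space of functions $\Psi(\mu)=\mathbb E\,h(\operatorname{Poi}(s\mu))$, where $h:\mathbb N^X\to\mathbb R$ has polynomial growth. By the formula for factorial moments, $\mathcal F_s$ contains all polynomials in $\mu$. It is closed under differentiation, because $\partial_x:=\partial/\partial\mu(x)$ replaces $h$ by $s(h(\cdot+\delta_x)-h)$. Define
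$$e_j(\Psi,\mu):=\frac1{j!\,s^j}\sum_{x_1,\ldots,x_j}\mu(x_1)\cdots\mu(x_j)\big(\partial_{x_1}\cdots\partial_{x_j}\Psi(\mu)\big)^2.$$
The Fock space isometry (Last and Penrose 2011), which on a finite set is Parseval's identity for Charlier polynomials, states that for fixed $\mu$,
$$\operatorname{Var}h(\operatorname{Poi}(s\mu))=\sum_{j\ge1}e_j(\Psi,\mu).\tag{7}$$

The next lemma applies a Poincaré-type inequality to successive derivatives, in the spirit of Bramble and Hilbert (1970).

**Lemma 9.** *Let $k\ge2$, $K\ge4$ and $N,V\ge1$. Let $\mu$ be a random measure with finitely many values and $|\mu|\le V$. Suppose that, for every $\psi:\mathbb N^X\to[0,1]$, the variable $\mathbb E[\psi(\operatorname{Poi}(2^{k+3}KN\mu))\mid\mu]$ falls more than $1/4$ below its mean with probability at most $e^{-B}$.*

*Then for every $g:\mathbb N^X\to[0,1]$, with $G(\lambda):=\mathbb E\,g(\operatorname{Poi}(N\lambda))$, there is a polynomial $q$ of degree at most $k$ such that*
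$$\mathbb E\sum_x\mu(x)\big(\partial_x(G-q)(\mu)\big)^2\le NK^{1-k}+2k|X|^ke^{-B}V(4NV)^{2k}.$$

*Proof.* Set $s=KN$. Thinning shows that $G\in\mathcal F_s$. Identity (7), applied with $N$ in place of $s$, gives $e_j(G,\mu)\le K^{-j}$.

*Step 1: a pointwise Poincaré inequality.* We claim that every $\Psi\in\mathcal F_s$ has a constant $a(\Psi)$ such that, with probability at least $1-2e^{-B}$,
$$(\Psi(\mu)-a(\Psi))^2\le2^{-k-1}\sum_{j\ge1}e_j(\Psi,\mu).\tag{8}$$

Let $h$ represent $\Psi$. Let $\bar h$ be its average over $2^{k+3}$ conditionally independent copies of $\operatorname{Poi}(s\mu)$, and let $a$ be an unconditional median of $\bar h$. The copies can be produced by randomly splitting $\operatorname{Poi}(2^{k+3}s\mu)$, so the hypothesis applies to the events $\{\bar h\ge a\}$ and $\{\bar h\le a\}$.

With probability at least $1-2e^{-B}$, both events have conditional probability at least $1/4$ given $\mu$. In that case $\operatorname{Var}(\bar h\mid\mu)\ge(\Psi(\mu)-a)^2/4$, and (7) gives (8). Projecting $a$ onto the interval spanned by the values of $\Psi(\mu)$ preserves (8). We may therefore assume $|a(\Psi)|\le\sup_{|\lambda|\le V}|\Psi(\lambda)|$.

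*Step 2: the polynomial.* Starting from $\Psi_{k+1}=G$, define in multi-index notation
$$\Psi_j(\lambda):=\Psi_{j+1}(\lambda)-\sum_{|\mathbf i|=j}a(\partial^{\mathbf i}\Psi_{j+1})\frac{\lambda^{\mathbf i}}{\mathbf i!},\qquad j=k,\ldots,1.$$
Put $q=G-\Psi_1$ and $e_j=e_j(\Psi_1,\mu)$. For $|\mathbf i|=j$ we have $\partial^{\mathbf i}\Psi_1=\partial^{\mathbf i}\Psi_{j+1}-a(\partial^{\mathbf i}\Psi_{j+1})$.

Outside an event of probability at most $2k|X|^ke^{-B}$, inequality (8) holds for all of these functions $\partial^{\mathbf i}\Psi_{j+1}$. Summing it with the weights that define $e_j$ gives
$$e_j\le2^{-k-1}\sum_{l>j}\binom lj e_l,\qquad1\le j\le k.$$
For $l>k$ we have $e_l=e_l(G,\mu)\le K^{-l}$. Summing over $j$ therefore gives
$$\sum_{j=1}^ke_j\le\frac12\sum_{l=1}^ke_l+2^{-k-1}\sum_{l>k}(2/K)^l\le\frac12\sum_{l=1}^ke_l+\frac12K^{-k}.$$
Hence $\sum_x\mu(x)(\partial_x\Psi_1(\mu))^2=se_1\le NK^{1-k}$ outside the exceptional event.

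*Step 3: the exceptional event.* Let $A_j$ be the largest absolute value of an order-$j$ derivative of $\Psi_{j+1}$ on $\{|\lambda|\le V\}$. Order-$j$ derivatives of $G$ are bounded by $(2N)^j$, so
$$A_j\le(2N)^j+\sum_{l=j+1}^kA_lV^{l-j}.$$
Downward induction gives $A_j\le(2N)^k(2V)^{k-j}$. Thus $|\partial_x\Psi_1(\mu)|\le2A_1\le(4NV)^k$ always. This bounds the contribution of the exceptional event by the second term in the lemma. ∎

**Proof of Proposition 4:** Fix $b$ and write $\zeta=\zeta_b$. Let $(\xi^{lj},\zeta^{lj})$, for $l,j\in[k]$, come from independent copies of $\omega$. We consider the path
$$\mu_t:=\xi+t\zeta+\sum_{l,j}\big(v_l\,\xi^{lj}+w_{lj}(t)\,\zeta^{lj}\big),\qquad0\le t\le1.\tag{9}$$

*Step 1: the weights.* Set $v_l=l\varepsilon/k^3$. Let $c_l=\prod_{i\ne l}(1-v_i)/(v_l-v_i)$ be the Lagrange weights for evaluation at $1$. Then
$$\sum_lc_lv_l^a=1\quad(0\le a<k),\qquad|c_l|\le(k^3/\varepsilon)^k.$$
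For each $l$, let the other weights solve
$$w_{lj}(0)=jW,\qquad\dot w_{lj}=-c_l\prod_{i\ne j}\frac{t-w_{li}}{w_{lj}-w_{li}}.$$
While $t\le1$ and $|w_{li}-iW|\le W/4$ for all $i$, the product has absolute value at most
$$\prod_{i\ne j}\frac{2iW}{|i-j|W/2}=4^{k-1}\binom kj<\frac{8^k}4.$$
So $|\dot w_{lj}|<W/4$ in this region. The solution therefore exists and stays in the region on all of $[0,1]$. In particular, the weights are positive, and for $0<t\le1$,
$$|\mu_t|\le V,\qquad|\dot\mu_t(x)|\le\mu_t(x)/t,\qquad\sum_x|\dot\mu_t(x)|\le V.\tag{10}$$
Let $\nu_b$ and $\nu_b'$ be the double sum in (9) at $t=1$ and $t=0$, respectively. Each has expected mass at most $\varepsilon+V\,\mathbb E|\zeta|$.

*Step 2: low moments are constant.* Lagrange interpolation gives $\sum_jw_{lj}^{r-1}\dot w_{lj}=-c_lt^{r-1}$ for $1\le r\le k$. Hence, for $a\ge0$, $r\ge1$ and $a+r\le k$,
$$\frac d{dt}\Big(t^r+\sum_{l,j}v_l^aw_{lj}^r\Big)=rt^{r-1}\Big(1-\sum_lc_lv_l^a\Big)=0.$$
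For $r=0$ the bracketed sum is also constant.

Cumulants are multilinear and add over independent summands. Each joint cumulant of order at most $k$ of the coordinates of $\mu_t$ is thus a fixed linear combination of these sums. It follows that $\mathbb E\,q(\mu_t)$ is constant for every polynomial $q$ of degree at most $k$, that is,
$$\mathbb E\langle\nabla q(\mu_t),\dot\mu_t\rangle=0.\tag{11}$$

*Step 3: concentration.* Let $\pi=\mathcal L(\omega)$, and let $\Phi(\omega)=\mathbb E_J\psi(J,\omega_J)$ with $0\le\psi\le1$. By Pinsker's inequality and (3),
$$|\mathbb E_\sigma\Phi-\mathbb E_\pi\Phi|\le\sqrt{p\,\mathrm{KL}(\sigma\|\pi)/2}.$$
The variational formula for relative entropy then gives
$$\log\mathbb E_\pi e^{z(\Phi-\mathbb E_\pi\Phi)}\le\sup_{d\ge0}\big(|z|\sqrt{pd/2}-d\big)=pz^2/8.\tag{12}$$

In $\operatorname{Poi}(2^{k+3}KN\mu_t)$, each index of each copy of $\omega$ contributes a Poisson number of points with mean at most $2^{k+3}KNV/M\le\theta$. It contributes any points with probability at most $\theta$. The sample can therefore be generated from one observation $(J,\omega_J)$ per copy, with independent sets $J$.

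Apply (12) to the martingale that reveals the $k^2+1\le2k^2$ copies one at a time. Chernoff's bound verifies the hypothesis of Lemma 9 for $\mu_t$, with
$$B=\frac1{16k^2p}=4k\log(4NV|X|).$$

*Step 4: integration.* By (4) and $V^2\ge2\cdot10^5k$, each of the two terms in Lemma 9 is at most $10^{-5}/V$. Fix $g$ and $t>0$, and take the polynomial $q$ that the lemma gives for $\mu_t$. By (10), (11) and the Cauchy–Schwarz inequality,
$$\Big|\frac d{dt}\mathbb E\,G(\mu_t)\Big|=\big|\mathbb E\langle\nabla(G-q)(\mu_t),\dot\mu_t\rangle\big|\le\sqrt{\frac{2\cdot10^{-5}}V}\,\sqrt{\frac Vt}.$$
Integrating gives $|\mathbb E\,G(\mu_1)-\mathbb E\,G(\mu_0)|<0.01$. Since $g:\mathbb N^X\to[0,1]$ was arbitrary, the proposition follows. ∎

### A.4 Random Reweighting

**Proof of Proposition 5:** Take a majority over a constant number of runs of the test in Assumption 1, and Poissonize the sample size. This gives $n_1=O(n)$ and $f:\mathbb N^X\to[0,1]$ such that
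$$|\mathbb E\,f(\operatorname{Poi}(n_1\mu))-b|\le0.01\quad\text{if }Q\text{ is }b\text{-valid and }\|\mu-Q\|_1\le\gamma/2.\tag{13}$$
Indeed, such a $\mu$ has mass at least $1/2$ and satisfies $\mathrm{TV}(\mu/|\mu|,Q)\le\gamma/2$.

*The weights.* Choose $L=O(\log n)$ with $2n_1\sum_{j\ge L+2}2^j/j!\le0.01$. Put $a=\varepsilon/L^2$ and $N=n_1/a$. Let $w_0,\ldots,w_L$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[a,1]$. Let $c_j$ be their Lagrange weights for evaluation at zero. These weights sum to one and alternate in sign, so
$$\sum_j|c_j|=T_L\Big(\frac{1+a}{1-a}\Big)=\cosh\big(2L\operatorname{artanh}\sqrt a\big)\le1+3\varepsilon.$$
Writing $c_j^\pm$ for the positive and negative parts, we have $c:=\sum_jc_j^+=1+\sum_jc_j^-\le1+2\varepsilon$.

For $i\ge1$, let $\chi_i(w)=e^{-w}w^{i-1}/i!$. Interpolation is exact up to degree $L$. Expanding the exponential and bounding the remaining terms gives
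$$n_1\sum_{i\ge1}\Big|\sum_jc_j^+\chi_i(w_j)-\chi_i(0)-\sum_jc_j^-\chi_i(w_j)\Big|\le0.01.\tag{14}$$

*The test.* Given a multiset, independently assign each point the weight $w_j$ with probability $ac_j^+/(cw_j)$, and weight zero with the remaining probability. The mean weight is $a$. Replace each point by a Poisson number of copies with mean equal to its weight. Define $g$ as the expected value of $f$ on the result.

*The analysis.* In $\operatorname{Poi}(NU(Y))$, the number of indices that contribute is binomial with success probability at most $N/M\le\varepsilon$. By (F3), we can make this number Poisson at total variation cost $\varepsilon$. The indices contributing exactly one point then form an independent Poisson process. So the input to $g$ becomes
$$\operatorname{Poi}(N\lambda)+T,\qquad\lambda=\alpha e^{-N/M}Q.$$
Here $T$ is an independent multiset consisting of the repeated points and the sample from $\nu$. It satisfies $\mathbb E|T|\le N(\varepsilon+|\nu|)$.

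The points of $\operatorname{Poi}(N\lambda)$ that receive $i$ copies form Poisson processes, independent over $i\ge1$, with intensities $(n_1\lambda/c)\sum_jc_j^+\chi_i(w_j)$. By (14) and (F3), at a further cost of $0.01$ we can replace these intensities by
$$\frac{n_1\lambda}c\Big(\mathbf 1\{i=1\}+\sum_jc_j^-\chi_i(w_j)\Big).$$
The first term describes $\operatorname{Poi}(n_1\lambda/c)$. The second describes Poisson numbers of copies of random weighted atoms, where atoms of weight $w_j$ occur with intensity $n_1\lambda c_j^-/(cw_j)$.

Include the weighted points of $T$ among these atoms. The input to $f$ is now exactly $\operatorname{Poi}(n_1\mu)$, where $\mu=\lambda/c+\tilde\nu$ for a random measure $\tilde\nu$ with
$$\mathbb E|\tilde\nu|\le\frac{c-1}c+\frac{a\,\mathbb E|T|}{n_1}\le3\varepsilon+|\nu|.$$
Since $\|\lambda/c-Q\|_1\le4\varepsilon$, we have $\mathbb E\|\mu-Q\|_1\le7\varepsilon+|\nu|$. By Markov's inequality and (13), the total error is at most
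$$\varepsilon+0.02+2(7\varepsilon+|\nu|)/\gamma\le0.04+2|\nu|/\gamma.\qquad∎$$

### A.5 The Sample Bound

**Proof of Theorem 1:**

*Parameters.* Take $N$ and $g$ from Proposition 5. Put $\ell=\log(u/\gamma)$, so that $1\le\ell\le2u$, and let $k=1+\lceil\sqrt{u/\ell}\,\rceil$. In (4),
$$\log V=O(k\ell)=O(\log\Lambda),\qquad\log K=O\Big(1+\frac{u+\log V}{k-1}\Big)=O(\log\Lambda).$$
Thus $V$, $K$, $2^k$, $u$, $1/\gamma$ and $N/n$ are all at most $\Lambda^{O(1)}$, and $1/p\le\Lambda^{O(1)}\log|X|$.

Set $M=\lceil n\Lambda^{C_1}\log^2|X|\rceil$ and $\beta=\varepsilon/(6RV)$, with $R$ and $\theta$ as in Proposition 3. Since $\log M=O(C_1u)$,
$$1/\beta\le(C_1\Lambda)^{O(1)},\qquad1/\theta\le(C_1\Lambda)^{O(1)}\log^2|X|,$$
with exponents that do not depend on $C_1$. As $\Lambda\ge e$, a large absolute constant $C_1$ ensures $\theta M\ge2^{k+3}KNV$, and hence also $M\ge N/\varepsilon$. A large absolute constant $C$ then ensures the condition on $m$ in Proposition 2.

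*Separation.* Suppose $\mathrm{TV}(P_0,P_1)<3/4$ for some $P_0\in\mathcal K_0$ and $P_1\in\mathcal K_1$. Apply Propositions 2 and 3, and then apply Proposition 4 conditionally on each value of $H$. Given $H$, draw $\nu_0,\nu_0',\nu_1,\nu_1'$ independently of each other and of all other variables. Each has expected mass at most $\varepsilon+6R\beta V=2\varepsilon$. Define
$$a_b:=\mathbb E\,g\Big(\operatorname{Poi}\big(N(U(Y^b)+\nu_b+\nu_{1-b}')\big)\Big).$$
Adding an independent multiset cannot increase total variation distance. So both $a_0$ and $a_1$ are within $0.01$ of $\mathbb E\,g(\operatorname{Poi}(N(\xi+\nu_0'+\nu_1')))$, and $|a_0-a_1|\le0.02$.

On the other hand, given $(\Gamma_b,H)$, the noise is independent of $Y^b$. By Proposition 3(ii), replacing the conditional law of $Y^b$ by $(Q_b^{[\alpha]})^{\otimes M}$ changes $a_b$ by at most $\beta$. Here $\alpha\ge1-R\beta\ge1-\varepsilon$, and $Q_b$ is $b$-valid with probability at least $0.99$. Proposition 5 gives
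$$|a_b-b|\le\beta+0.01+0.04+8\varepsilon/\gamma\le0.06.$$
This contradicts $|a_0-a_1|\le0.02$. Therefore $\mathrm{TV}(P_0,P_1)\ge3/4$ throughout $\mathcal K_0\times\mathcal K_1$.

*The error probability.* The sets $\mathcal K_b$ are convex, so the minimax theorem shows that the value in Algorithm 1 is at least $3/4$. Hence $\mathbb E_P|\varphi-b|\le1/4$ for every $P\in\mathcal K_b$.

Let $\mathcal G_b$ be the set of samples all of whose relaxed corruptions $Z$ satisfy $\phi(Z)=b$. Markov's inequality, applied to the corruption that maximizes $|\varphi-b|$, gives $D^{\otimes m}(\mathcal G_b)\ge1/2$ for every $D\in\mathcal P_b$.

By (F4), with probability at least $1-2e^{-\gamma^2m/32}$, the sample $S$ differs from some $S'\in\mathcal G_b$ in at most $\gamma m/4$ places. Every $Z\in\mathcal A(S)$ is then a relaxed corruption of $S'$, and so $\phi(Z)=b$. ∎

### A.6 Estimation and Examples

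**Proof of Corollary 1:** For each $D\in\mathcal P$, choose an input in $X^n$ on which the given estimator is within $r$ of $\vartheta(D)$ with probability at least $2/3$. Such an input exists by averaging. Group the distributions by this input. This gives at most $|X|^n$ cells, and the image of each under $\vartheta$ has diameter at most $2r$.

Call two cells *far* if the distance between their images exceeds $2r$. Two far cells satisfy Assumption 1: check whether the estimate is within $r$ of the image of the first cell. Run the test of Theorem 1 for every far pair, and output a parameter from any cell that wins all its tests.

The true cell wins all its tests, on every $Z\in\mathcal A(S)$, except with probability $2|X|^ne^{-\gamma^2m/32}$. For large $C$, this is at most $e^{-\gamma^2m/64}$. When the true cell wins all its tests, the selected cell is not far from it, so the error is at most $2r+2r+2r$. ∎

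**Proof of Proposition 6:** Here $\mathcal O_\gamma(D)$ is the total variation ball of radius $1/4$. Let $k$ be a large multiple of four and let $m\le k/400$. Among $m$ uniform draws from a set of size at least $k/4$, the expected number that repeat an earlier draw is at most $m/200$. With probability at least $0.96$, the adaptive adversary can therefore overwrite all repeats.

(i) Test the uniform distribution on $[k]$ against the uniform distributions on subsets of size $k/4$. The hypotheses are at distance $3/4$, so estimating the corrupted distribution to accuracy $1/10$ suffices. This takes $n=O(k)$ samples.

Now choose the subset at random, and let the adaptive adversary replace repeats by random unused values. Whenever this succeeds, the result is a uniformly random sequence of distinct values under either hypothesis. The two laws are then within $0.08$ in total variation.

(ii) On $\{0,\ldots,k\}$, let $\mathcal P_0$ contain only the uniform distribution on $[k]$, and let $\mathcal P_1=\{\delta_0\}$. The test outputs one if most of the points are zero, or if all of them are distinct. Under any distribution on this domain, $n$ points are distinct with probability at most $e^{-n(n-1)/(2(k+1))}$. So the test satisfies Assumption 1 for some $n=O(\sqrt k)$.

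Under $\mathcal P_0$, the adaptive adversary replaces repeats by unused values. The test then outputs one on every subsample.

(iii) Let $X=[k]\times\mathbb Z_{k^2}$. For $a\in\mathbb Z_{k^2}^k$ and $s\ne0$, let $D_{a,s}$ be uniform on the $2k$ points $(j,a_j)$ and $(j,a_j+s)$. The task is to output a list of at most $n^2$ residues that contains $s$.

Suppose $\mathrm{TV}(Q,D_{a,s})\le1/4$. Each $j$ for which one of its two points has $Q$-mass below $1/(8k)$ accounts for a loss of mass at least $3/(8k)$. So for at least $k/3$ values of $j$, both points have mass at least $1/(8k)$. In a Poisson sample of mean size $c\sqrt k$, each such pair appears independently with probability $\Omega(c^2/k)$. Thus, for some $n=O(\sqrt k)$, listing all differences of observed second coordinates succeeds with probability at least $2/3$.

For the lower bound, choose $a$ and $s$ uniformly. The adaptive adversary overwrites, with a fixed symbol, every point whose first coordinate occurred earlier. Whether this is within budget depends only on the first coordinates. When it is, the resulting sample is independent of $s$. Every algorithm therefore succeeds with probability at most $0.04+n^2/(k^2-1)=0.04+O(1/k)$. ∎
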